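# When Does Multiple Choice Hard Thresholding Pursuit Fall Back Below the True Sparsity? A Sharp Isometry Threshold and a $K^{4/3}$ Measurement Barrier for Near-Isometries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiple choice hard thresholding pursuit (MCHTP) estimates a sparse vector together with its sparsity $K$. Its analysis rests on one invariant: once the sparsity estimate reaches $K$, it never drops below $K$ again. For signals of dynamic range $R$, this was known under a restricted isometry constant of order $1/(R\sqrt K)$. We determine the cost of the invariant for noiseless measurements and unit step size.

The sharp isometry threshold is $(\sqrt{2-\sqrt2}+o(1))R^{-1/2}K^{-1/4}$ as $K\to\infty$. The number of measurements follows a different law. If the sparsity bound given to the algorithm is $O(K)$, then $O(\min\{(RK)^{4/3},RK^{3/2}\}\ln N)$ Gaussian measurements suffice in dimension $N$. Conversely, let $K$, $R$ and $N/M$ exceed an absolute constant. Then this number is necessary, up to a power of $\ln N$, for every $M\times N$ matrix with $\delta_{3K}\le c(\ln N)^{-5/2}\min\{1,K/\sqrt M\}$, however small the algorithm's decision threshold is. The same bounds govern exact recovery by two iterations of ordinary hard thresholding pursuit.

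## I. Introduction

Compressed sensing seeks a $K$-sparse vector $x\in\mathbb R^N$ from $M<N$ measurements $y=\Phi x$. Greedy methods such as hard thresholding pursuit (HTP) [2] are fast, but most of them take $K$ as an input. Graded HTP [3] avoids this by enlarging the support at every step, and the adaptive HTP of [4] selects the order by an information criterion. Mukhopadhyay and Mishra [1] introduced MCHTP, which needs only an upper bound $\bar K$. At every iteration it compares its current order with a random competitor.

The three-phase analysis in [1] depends on the fact that the estimated order, having reached $K$, stays at or above $K$. We call a violation a *relapse*. For signals with $x_{\max}/x_{\min}\le R$, relapses are excluded in [1, Lemma IV.1] when

$$\delta_{2\bar K+K}<\frac1{1+(3+5R)\sqrt{2K}} \tag{1}$$

and the decision threshold $\epsilon$ lies below an explicit bound smaller than $x_{\min}^2/K$. When $N/M$ is large, (1) forces $M=\Omega(R^2K\bar K)$ [7, Theorem 6.8]. We know of no later improvement of (1), and of no lower bound for this problem.

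The closest positive results count the iterations of HTP [2], [3]. In particular, Foucart's argument [2], a contraction followed by a separation of true and false indices, gives recovery in two iterations when $(2+O(\delta))\delta^2\|x\|_2<x_{\min}$. Our sufficient conditions refine that argument. On the negative side, Mo and Shen [5] construct a matrix with $\delta_{K+1}=1/\sqrt K$ on which $K$ steps of orthogonal matching pursuit can fail. Rauhut [6] shows that the nonuniform guarantees of thresholding and orthogonal matching pursuit for random Fourier samples cannot be made uniform. These results concern other algorithms and particular matrices.

Our contributions, all for noiseless measurements and unit step size, are the following.

1. We find the sharp isometry threshold for excluding relapses, including its leading constant as $K\to\infty$. Its order is the square root of the bound in (1), and any $\epsilon\le x_{\min}^2/2$ is allowed.
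2. We show that $O(M^\star(\bar K,R)\ln N)$ Gaussian measurements exclude relapses, where
$$M^\star(K,R)=\min\{(RK)^{4/3},\,RK^{3/2}\}.$$
3. We prove a lower bound of $M^\star(K,R)$, up to logarithms, for every sufficiently wide matrix satisfying the isometry condition (10), when $K$ and $R$ exceed an absolute constant. For $R\le\sqrt K$, the only isometry requirement is $\delta_{3K}\le c(\ln N)^{-5/2}$. For constant $R$ the bound is $M>K^{4/3}$, with no logarithmic loss.

In our counterexamples the two competing residuals are exactly equal, so reducing $\epsilon$ cannot remove them.

## II. Notation

The columns of $\Phi$ are $\phi_j$. We put $G=\Phi^\top\Phi$, $D=G-I$ and $\ell=\ln N$. The restricted isometry constant is $\delta_m=\max_{|T|\le m}\|D_{TT}\|$. Unmarked norms are Euclidean or spectral.

The vector $w_S$ agrees with $w$ on $S$ and vanishes elsewhere. The set $L_k(w)$ indexes the $k$ largest magnitudes of $w$, with ties broken in a fixed order, and $\|w\|_{(k)}=\|w_{L_k(w)}\|$. The projector onto the range of $\Phi_S$ is $P_S$, and $P_S^\perp=I-P_S$.

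The signal $x$ has support $\Lambda$, with $2\le K=|\Lambda|\le\bar K$. Its extreme nonzero magnitudes are $x_{\min}$ and $x_{\max}$. The class $\Sigma_{K,R}$ consists of the vectors with exactly $K$ nonzero entries and $x_{\max}\le Rx_{\min}$. Constants in $O(\cdot)$ are absolute.

## III. The Algorithm and Its Relapses

MCHTP starts from $x^0=0$ and $K_0=0$. Iteration $t$ proceeds as follows.

1. Draw a proposal $K_{t,1}$ uniformly from $\{1,\dots,\bar K\}\setminus\{K_{t-1}\}$.
2. Form $u^t=x^{t-1}+\Phi^\top(y-\Phi x^{t-1})=x-D(x^{t-1}-x)$.
3. Fit $y$ by least squares on $L_{K_{t-1}}(u^t)$ and on $L_{K_{t,1}}(u^t)$. Let $\Delta E_t$ be the absolute difference of the two squared residual norms.
4. Keep the larger order if $\Delta E_t>\epsilon$, and the smaller one otherwise. The retained order and fit are $K_t$ and $x^t$.

HTP is the same iteration with the order fixed at $K$. As in [1], let $T_1=\min\{t\ge1:K_t\ge K\}$.

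**Definition III.1.** A run *relapses* if $K_t<K$ for some $t>T_1$. A run with $T_1<\infty$ *locks* if $x^t=x$ and $K\le K_t\le K_{t-1}$ for all $t>T_1$.

**Definition III.2.** A vector $x$ with $K$ nonzero entries is a *trap* for $\Phi$ if the proposal $K_{1,1}=K$ gives $\Delta E_1>x_{\min}^2$ and, once it is accepted, the proposal $K_{2,1}=K-1$ gives $\Delta E_2=0$.

For every $0<\epsilon\le x_{\min}^2$, a trap causes a relapse with probability at least $1/(\bar K(\bar K-1))$. If $\delta_{2K}<1$, a trap also defeats two iterations of HTP. Indeed, the second HTP residual then equals that of a $(K-1)$-term fit, which is nonzero.

Traps can be recognized as follows. If $U=L_K(u^1)$, $S=L_{K-1}(u^2)$ and $L_K(u^2)=S\cup\{j\}$, then

$$\Delta E_1=\|P_Uy\|^2\ge\frac{\|u^1_U\|^2}{1+\delta_K},\qquad \Delta E_2=\frac{(\phi_j^\top P_S^\perp y)^2}{\|P_S^\perp\phi_j\|^2}. \tag{2}$$

## IV. Relapse Analysis of MCHTP

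We begin with an outline. A relapse arises from three levels of coefficients. The largest ones create false peaks in $u^1$, which push a block of medium coefficients out of the first support. That block creates a false peak in $u^2$, which outranks a smallest coefficient. The $K$-th selected index is then useless, and MCHTP discards it. We first optimize this mechanism over all matrices, and then show that it is present in every near-isometry with too few rows.

We use a standard estimate from [2]. Let $h$ be the least squares fit on $S$ minus $x$, and suppose $\delta_{|S|+K}\le\delta\le1/10$. The normal equations give $h_S=-(Dh)_S$. Hence

$$h=h_S-x_{\Lambda\setminus S},\qquad \|h_S\|\le\delta\|h\|,\qquad \|h\|\le(1+\delta^2)\|x_{\Lambda\setminus S}\|. \tag{3}$$

For a run with $T_1<\infty$, let $S_0$ and $S_1$ be the supports retained at times $T_1-1$ and $T_1$. Put
$$h=x^{T_1-1}-x,\qquad h'=x^{T_1}-x,\qquad B=\Lambda\setminus S_1.$$

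**Lemma IV.1.** *Let $\delta=\delta_{2\bar K+K}\le1/10$ and $0<\epsilon\le x_{\min}^2/2$.*

*(a) Choose $\varphi\in[0,\pi/2]$ with $|x_B^\top Dh|=\delta\|x_B\|\|h\|\cos\varphi$. Then*
$$\|x_B\|\le\delta\|h\|(\cos\varphi+\sin\varphi)\le\sqrt2\,\delta\|h\|. \tag{4}$$

*(b) The run locks if*
$$\sqrt2\,\|(Dh')_{\{i,j\}}\|<|x_i|\quad\text{for all } i\in\Lambda,\ j\notin\Lambda. \tag{5}$$

*Proof.* (a) Assume $B\ne\emptyset$. Put $u=u^{T_1}=x-Dh$ and $F=S_1\setminus\Lambda$. Since $|F|\ge|B|$, the selection rule gives $\|u_B\|\le\|u_F\|$. Also $\|(Dh)_{B\cup F}\|\le\delta\|h\|$, while $\|(Dh)_B\|\ge\delta\|h\|\cos\varphi$. Therefore
$$\|x_B\|-\delta\|h\|\cos\varphi\le\|u_B\|\le\|(Dh)_F\|\le\delta\|h\|\sin\varphi.$$

(b) By (5), the $K$ largest entries of $u^{T_1+1}=x-Dh'$ are those on $\Lambda$. Every order $k\ge K$ thus returns $x$ with zero residual. Every order $k<K$ has squared residual at least $(1-\delta)x_{\min}^2>\epsilon$. Hence $x^{T_1+1}=x$ and $K\le K_{T_1+1}\le K_{T_1}$. From then on $u^t=x$, and the argument repeats. ∎

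For HTP started at zero, take $h=-x$. Then (5) implies that the second iterate is $x$, so both sufficient conditions below also apply to two iterations of HTP.

**Proposition IV.1.** *Let $\delta=\delta_{2\bar K+K}\le1/10$ and $0<\epsilon\le x_{\min}^2/2$. Every run with $T_1<\infty$ locks if*
$$\Big(1+\tfrac1{\sqrt2}+5\delta\Big)\delta^2\|x\|<x_{\min}. \tag{6}$$

*Proof.* Since $D$ is symmetric, the correlation spent on hiding $B$ at time $T_1$ is unavailable for creating a false peak at time $T_1+1$. Appendix A quantifies this. ∎

**Proposition IV.2.** *Fix $\lambda\in(1,2)$. For all sufficiently large $K$, all $R\ge1$ and all $\bar K\ge K$, there is a matrix with unit-norm columns that has a trap in $\Sigma_{K,R}$ and satisfies*
$$\delta_{2\bar K+K}\le(\lambda+o(1))\sqrt{2-\sqrt2}\;R^{-1/2}K^{-1/4}.$$
*The $o(1)$ term tends to zero as $K\to\infty$, uniformly in $R$ and $\bar K$.*

*Proof.* The signal has the three levels $R$, $\sqrt R$ and $1$. The matrix is given in Appendix B. ∎

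**Theorem IV.1.** *Let $\epsilon=\epsilon_0x_{\min}^2$ with $0<\epsilon_0\le1/2$. Let $\delta^\star$ be the supremum of the numbers $d$ such that no matrix with $\delta_{2\bar K+K}<d$ admits a relapse on $\Sigma_{K,R}$. Then, as $K\to\infty$,*
$$\delta^\star=\Big(\sqrt{2-\sqrt2}+o(1)\Big)R^{-1/2}K^{-1/4},$$
*uniformly in $R\ge1$, $\bar K\ge K$ and $\epsilon_0$.*

*Proof.* We have $\|x\|\le R\sqrt K\,x_{\min}$ and $(1+1/\sqrt2)^{-1}=2-\sqrt2$, so Proposition IV.1 gives the lower bound. Proposition IV.2 with $\lambda\downarrow1$ gives the upper bound. ∎

**Discussion.** The three signal structures considered in [1] compare as follows.

1. *Flat signals.* The admissible $\delta$ grows from order $K^{-1/2}$ to $(0.765\ldots+o(1))K^{-1/4}$, which is optimal.
2. *Linear signals.* Here $\|x\|/x_{\min}$ has order $K^{3/2}$. Condition (6) allows order $K^{-3/4}$ in place of $K^{-3/2}$.
3. *Decaying signals with a fixed ratio $r<1$.* Condition (6) allows order $r^{K/2}$ in place of $r^K/\sqrt K$.

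We turn to the number of measurements. The missed block $B$ can be much smaller than $K$, and small sets of columns can be much better conditioned than large ones. This gives a saving that a single isometry constant cannot detect.

**Theorem IV.2.** *Suppose that*
$$\delta_m\le\kappa\sqrt{m/M}\ \text{ for all } m\le3\bar K,\qquad M\ge300\,\kappa^2M^\star(\bar K,R). \tag{7}$$
*Then every run with $T_1<\infty$ locks, for all $K\le\bar K$, $x\in\Sigma_{K,R}$ and $0<\epsilon\le x_{\min}^2/2$.*

*Proof.* Scale so that $x_{\min}=1$, and put $M'=M/\kappa^2$. Then $\delta=\delta_{2\bar K+K}\le\sqrt{3\bar K/M'}\le1/10$, and
$$q:=\min\{R^2\bar K^2/M'^{3/2},\ R\bar K^{3/2}/M'\}\le1/300.$$
If $B=\emptyset$, then $h'=0$ and (5) holds. Otherwise (3) and (4) give
$$Y:=\|x_B\|\le3R\bar K/\sqrt{M'},\qquad 1\le|B|\le\min\{\bar K,Y^2\}.$$
For any two-element set $J$, (3) now yields
$$\|(Dh')_J\|\le(\delta_{|B|+2}+1.01\delta^2)Y\le\sqrt{\frac{3|B|}{M'}}\,Y+\frac{10R\bar K^2}{M'^{3/2}}\le16q+10q.$$
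Since $26\sqrt2\,q<1$, condition (5) holds. ∎

A matrix with independent $\mathcal N(0,1/M)$ entries satisfies the first part of (7) with $\kappa=O(\sqrt\ell)$ with high probability, once $M$ exceeds a constant multiple of $\bar K\ell$. This follows from [7, Theorem 9.2] and a union bound over $m$. Thus $O(M^\star(\bar K,R)\,\ell)$ Gaussian measurements suffice.

For the converse, define
$$\omega=\max\Big\{1,\frac{\sqrt M}K\Big\},\qquad b=\Big\lfloor\frac{\sqrt M}{1000\,\omega}\Big\rfloor,\qquad \alpha=500\Big(1+\frac{\sqrt{bM}}K\Big), \tag{8}$$
$$R^\star=\max\{1,\ M^{3/4}/K,\ M/K^{3/2}\}. \tag{9}$$
With $C$ a sufficiently large absolute constant, we assume
$$K\ge C,\qquad N\ge CM,\qquad \delta_{3K}\le\frac1{C\,\omega\,\ell^{5/2}}. \tag{10}$$
Then $M\ge3K$ and $4\le b\le K/1000$. The following object supplies the top level of a trap.

**Definition IV.1.** A vector $z$ is a *screen with margin $\eta$* if

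- the set $\operatorname{supp}z\cup\{j:|(Gz)_j|>1\}$ has at most $K$ elements, and
- at least $b$ indices $j\notin\operatorname{supp}z$ satisfy $|(Gz)_j|\ge1+\eta$.

**Proposition IV.3.** *Under (10), there is either a screen with margin $1$ and $\|z\|_\infty\le\alpha$, or a screen with margin $1/(20\ell)$ and $\|z\|_\infty\le144\,\alpha\,\ell^{3/2}$. If $M\le K^{4/3}$, the first alternative holds.*

*Proof.* We imitate the desired false peaks by a dense vector and sparsify it at random. If the sparsification is too noisy, the noise itself provides the peaks. See Appendix C. ∎

**Proposition IV.4.** *Under (10), a screen $z$ with margin $\eta\in[1/(20\ell),1]$ yields a trap with exactly $K$ nonzero entries and dynamic range $O(\omega(\|z\|_\infty+1)/\eta)$.*

*Proof.* The margin fixes the first support, so the two lower levels can be designed without disturbing it. See Appendix D. ∎

**Theorem IV.3.** *Every matrix satisfying (10) has a trap with exactly $K$ nonzero entries and dynamic range at most $C\ell^{5/2}R^\star$. If $M\le K^{4/3}$, it has one with dynamic range at most $C$.*

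*Consequently, let $R\ge C$, and suppose that such a matrix has one of the following properties:*

- *for some $\epsilon_0\in(0,1]$, MCHTP with $\epsilon=\epsilon_0x_{\min}^2$ never relapses on $\Sigma_{K,R}$;*
- *HTP started at zero recovers all of $\Sigma_{K,R}$ in two iterations.*

*Then*
$$M>K^{4/3}\qquad\text{and}\qquad M\ge\frac{M^\star(K,R)}{C^{4/3}\,\ell^{10/3}}. \tag{11}$$

*Proof.* We have $\omega\le R^\star$ and $\omega\sqrt{bM}/K\le\sqrt\omega\,M^{3/4}/K\le R^\star$, so $\omega\alpha\le1000R^\star$. The first two assertions follow from Propositions IV.3 and IV.4.

Either listed property excludes traps in $\Sigma_{K,R}$, so $M>K^{4/3}$. Put $R'=R/(C\ell^{5/2})$. If $R'\ge1$, then $R^\star>R'$, which implies $M>M^\star(K,R')$ and hence the second bound in (11). If $R'<1$, the second bound follows from the first. ∎

**Discussion.**

1. If $R\le\sqrt K$, then $M^\star\le K^2$, and only the case $M\le K^2$ needs proof. In this range, (11) therefore holds with $\omega$ deleted from (10).
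2. Theorems IV.2 and IV.3 match up to logarithms when $\bar K=O(K)$, or when one matrix must serve all orders up to $\bar K$. Gaussian matrices satisfy the isometry condition in (10) with high probability once $K$ and $M/K$ exceed a constant multiple of $\ell^6$.
3. Take $R$ to be a large constant and $\bar K=O(K)$, and ignore logarithms. Condition (1) costs $K^2$ measurements, and the best possible condition on $\delta_{2\bar K+K}$ costs $K^{3/2}$. Among matrices satisfying (10), the invariant itself costs $K^{4/3}$.

## V. Conclusion

We have found the asymptotically sharp isometry threshold below which the sparsity estimate of MCHTP cannot fall back. For near-isometries we have also found the number of measurements that this requires, up to logarithms. A relapse may be temporary, so the lower bounds limit the three-phase guarantee of [1] and two-iteration recovery by HTP. They do not rule out eventual recovery from fewer measurements. We leave open whether the isometry condition in (10) can be weakened to a constant bound on $\delta_{3K}$.

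## Appendix A: Proof of Proposition IV.1

Suppose that (5) fails for $J=\{i,j\}$. Then $B\neq\emptyset$. Put $a=h/\|h\|$ and $v=x_B/\|x_B\|$. Since $|S_0|<K$, the set $T=\Lambda\cup S_0\cup S_1\cup\{j\}$ has at most $2\bar K+K$ elements.

First, (3) and (4) give
$$|x_i|\le\sqrt2\,\delta\|h'\|\le2.02\,\delta^2\|h\|\le0.21\,\delta\|h\|.$$
As $x_j=0$, we get $\|h_J\|\le\|h_{S_0}\|+|x_i|$, and so $\|a_J\|\le1.21\delta$.

Next, $\|(Dv)_T\|\le\delta$, and by symmetry $|a^\top Dv|=\delta\cos\varphi$. The component of $(Dv)_T$ orthogonal to $a$ therefore has norm at most $\delta\sin\varphi$. It follows that
$$\|(Dv)_J\|\le\delta(\sin\varphi+1.21\delta).$$
By (3), $h'=h'_{S_1}-x_B$ with $\|h'_{S_1}\|\le1.01\delta\|x_B\|$. Hence
$$\|(Dh')_J\|\le\delta\|x_B\|(\sin\varphi+2.22\delta).$$
Now use (4) and the inequality $(\cos\varphi+\sin\varphi)\sin\varphi\le(1+\sqrt2)/2$. We obtain
$$|x_i|\le\Big(1+\tfrac1{\sqrt2}+4.44\delta\Big)\delta^2\|h\|\le\Big(1+\tfrac1{\sqrt2}+5\delta\Big)\delta^2\|x\|,$$
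where the last step uses $\|h\|\le(1+\delta^2)\|x\|$. This contradicts (6). ∎

## Appendix B: Proof of Proposition IV.2

Let $m=\lfloor\sqrt K\rfloor$. Take disjoint sets $A,B,F$ of sizes $K-m-1$, $m$, $m+1$, and two further indices $i,j$. Let $a,v,w$ be the indicators of $A,B,F$, normalized to unit length. Put
$$x=R\mathbf 1_A+\sqrt R\,\mathbf 1_B+e_i=Xa+Yv+e_i,$$
where $X=R\sqrt{|A|}$ and $Y=\sqrt{Rm}$. Then $x\in\Sigma_{K,R}$ and $X/Y^2\to1$.

Let $c=\cos(3\pi/8)$ and $s=\sin(3\pi/8)$, so that $2c=\sqrt{2-\sqrt2}$ and $2cs=1/\sqrt2$. Define
$$d=\frac{2c\lambda}Y,\qquad f=-cv+sw,\qquad g=sv+cw,\qquad p=\frac{e_j-e_i}{\sqrt2},$$
$$D_0=d\,(af^\top+fa^\top+pg^\top+gp^\top).$$
The vectors $a,f,p,g$ are orthonormal, so $\|D_0\|=d$. The diagonal and the $(i,j)$ entry of $D_0$ vanish. With $S=A\cup B$, set
$$\tau=(D_0)_{jS}\big((I+D_0)_{SS}\big)^{-1}(D_0)_{Si},\qquad D=D_0+\tau(e_ie_j^\top+e_je_i^\top).$$
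Then $|\tau|\le d^2/(1-d)$. The matrix $\Phi=(I+D)^{1/2}$ has unit-norm columns, and all its isometry constants are at most $d+O(d^2)$, as required. The choice of $\tau$ gives $\phi_j^\top P_S^\perp\phi_i=0$. If $\bar K$ calls for more columns, take the direct sum with an identity matrix.

The first iteration has
$$u^1=x+dXf+dY(-ca+sp)+O(d),$$
with the error measured in Euclidean norm. This gives the first row of the following table. The errors are $o(\sqrt R)$ on $B\cup F$ and $o(1)$ elsewhere.

| | $A$ | $B$ | $F$ | $i$ | $j$ |
|---|---|---|---|---|---|
| $u^1$ | $R$ | $\sqrt R\,(1-\lambda+\lambda/\sqrt2)$ | $\sqrt R\,\lambda/\sqrt2$ | $1-\lambda/2$ | $\lambda/2$ |
| $u^2$ | $R$ | $\sqrt R$ | $0$ | $1-\lambda/2$ | $\lambda/2$ |

Since $1<\lambda<2$, we have $L_K(u^1)=A\cup F$ for large $K$, and (2) gives $\Delta E_1>1$.

By (3) and $dY=O(1)$, we have $x^1-x=-Yv+O(1)$. Hence
$$u^2=x+dY(-ca+sp)+O(d),$$
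which is the second row. Thus $L_{K-1}(u^2)=S$ and $L_K(u^2)=S\cup\{j\}$. Finally, $\phi_j^\top P_S^\perp y=\phi_j^\top P_S^\perp\phi_i=0$, so $\Delta E_2=0$. ∎

## Appendix C: Proof of Proposition IV.3

Here and in Appendix D, $\delta=\delta_{3K}$ and $\nu=2\sqrt{M/N}$. By (10), both $\nu$ and $\delta\omega\ell^{5/2}$ are as small as we wish once $C$ is large. We use three tools.

**(T1) Counting.** If $g$ has at most $2K$ nonzero entries, then $\|Dg\|_{(K)}\le\delta\|g\|$. If $\|w\|_{(K)}^2<bt^2$, then fewer than $b$ entries of $w$ have magnitude at least $t$.

**(T2) Bernstein's inequality** [10]. Consider independent centered variables, each bounded by $L$ in magnitude, with total variance at most $\sigma^2$. Their sum has magnitude at most $3(\sigma\sqrt\ell+L\ell)$ with probability at least $1-2N^{-3}$.

**(T3) Imitation.** *Let $|V|\ge N/2$, and prescribe at most $N/4$ positive numbers. There are vectors $g,v$ supported in $V$ such that the nonzero magnitudes of $g$ are the prescribed numbers and*
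$$\Phi v=\Phi g,\qquad \|v\|\le\nu\|g\|,\qquad \|v\|_1\le2\sqrt M\,\|g\|.$$

To prove (T3), let $Q$ be the projector onto the row space of $\Phi_V$. Its trace is at most $M$, so at least $N/4$ of its diagonal entries are at most $\nu^2$. Place the prescribed numbers at such indices, with independent random signs. Then $\mathbb E\|Qg\|^2\le\nu^2\|g\|^2$. Fix signs for which $\|Qg\|\le\nu\|g\|$ and take $v=Qg$. The $\ell_1$ bound follows from the Cauchy–Schwarz inequality.

Statement (T3) is a weak form of the quotient property [9] that holds for every matrix. The random sparsifications below are versions of Maurey's empirical method [8].

Put $s=1/(72\alpha\ell)$. Call an index $j\notin A$ *noisy for $A$* if $\|D_{jA}\|\ge s$.

**Case 1: every set $A$ with $|A|\le K/2$ has fewer than $40b$ noisy indices.**

If $M\le K^{4/3}$, then $\alpha\le1000$ and $s>\delta$. No index is then noisy, so this case applies.

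Use (T3) with $50b$ numbers equal to $3$, so that $\|g\|^2=450b$. Let $J=\operatorname{supp}g\cup\{a:|v_a|>1\}$ and $w=v-v_J$. Then $|J|\le51b$ and $\Phi w=\Phi(g-v_J)$. Therefore
$$Dw=g-v+D(g-v_J),\qquad \|Dw-g\|_{(K)}\le(\nu+2\delta)\|g\|.$$
By (T1),
$$|(Dw-g)_j|<\tfrac12\quad\text{with fewer than } b \text{ exceptions.} \tag{12}$$

Let $\varrho=\nu\|g\|$, so that $\|w\|\le\varrho\le\sqrt K$. Put $p_a=0$ on $J$, and elsewhere
$$p_a=\min\Big\{1,\ \frac K{20}\Big(\frac{w_a^2}{\varrho^2}+\frac1N\Big)\Big\}.$$
Include each index $a$ in a random set $A$ independently with probability $p_a$. Set $z_a=w_a/p_a$ on $A$ and $z_a=0$ elsewhere. Then $\mathbb Ez=w$. Also $\mathbb E|A|\le K/10$, so $|A|\le K/2$ with probability at least $4/5$.

If $p_a=1$, then $|z_a|\le1$. If $0<p_a<1$, the arithmetic–geometric mean inequality gives $|w_a|/p_a\le10\varrho\sqrt N/K\le\alpha$. Thus $\|z\|_\infty\le\alpha$.

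We claim that each $j$ satisfies the following implication with probability at least $1-2N^{-3}$:
$$\|D_{jA}\|<s\ \Longrightarrow\ |(D(z-w))_j|\le\tfrac12. \tag{13}$$
Let $m_j=\sum_ap_a\min\{D_{ja}^2/s^2,1\}$. If $m_j\ge24\ell$, Chernoff's bound gives $\|D_{jA}\|^2\ge s^2m_j/2\ge s^2$ with probability at least $1-e^{-m_j/8}$. Then (13) is vacuous.

Suppose that $m_j<24\ell$, and let $T=\{a\notin J:|D_{ja}|\ge s\}$. The terms $D_{ja}(z_a-w_a)$ with $a\notin T$ are bounded by $\alpha s$, and their total variance is at most $24\ell\alpha^2s^2$. By (T2), their sum has magnitude at most $18\alpha s\ell=1/4$ with the required probability.

For the remaining terms, the hypothesis of Case 1 for the set $\{j\}$ gives $|T|\le K$. Hence $\|D_{jT}\|\le\delta$. If $\|D_{jA}\|<s$, then $A\cap T=\emptyset$, so $z_T=0$ and $p_a<1$ on $T$. Consequently
$$\|w_T\|^2\le\frac{20\varrho^2}K\sum_{a\in T}p_a\le480\,\ell.$$
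These terms contribute at most $\delta\sqrt{480\ell}\le1/4$, which proves the claim.

Fix an outcome with $|A|\le K/2$ in which (13) holds for all $j$. Outside $A$ we have $Gz=Dz$. By (12) and (13), $|(Gz)_j-g_j|<1$ there, with fewer than $41b$ exceptions. Since $\operatorname{supp}g$ misses $A$, at least $9b$ indices outside $A$ have $|(Gz)_j|\ge2$. At most $91b\le K/2$ indices outside $A$ have $|(Gz)_j|>1$. So $z$ is a screen with margin $1$.

**Case 2: some set $A$ with $|A|\le K/2$ has at least $40b$ noisy indices.**

Let $\gamma$ be a standard Gaussian vector supported on $A$, and put
$$n(t)=\#\{j\notin A:|(D\gamma)_j|>t\}.$$
Write $\Psi(r)=\mathbb P(|\mathcal N(0,1)|>r)$. Since $\mathbb En(s)\ge40b\,\Psi(1)>10b$, continuity gives a level $t\ge s$ with $\mathbb En(t)=10b$.

Let $\eta=1/(20\ell)$. The standard bound $-(\ln\Psi)'(r)\le r+1$ gives $\Psi((1+3\eta)r)\ge\Psi(r)/2$ for $r\le\sqrt{2\ell}$. For larger $r$ we have $\Psi(r)\le1/N$. Summing over $j$ gives
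$$\mathbb E\,n((1+3\eta)t)\ge(10b-1)/2\ge4b. \tag{14}$$

Let $\mathcal Z$ be the closed set of vectors $\gamma$ with $n((1+\eta)t)<b$, and suppose that $\mathbb P(\mathcal Z)\ge1/2$. Gaussian isoperimetry [10] gives $\mathbb P(\operatorname{dist}(\gamma,\mathcal Z)>r)\le e^{-r^2/2}$. So with probability at least $1-1/N$, some $\gamma'\in\mathcal Z$ has $\|\gamma-\gamma'\|\le\sqrt{2\ell}$. In that event
$$\frac{\|D(\gamma-\gamma')\|_{(K)}^2}{(2\eta t)^2}\le\frac{2\ell\delta^2}{(2\eta s)^2}=O(\delta^2\ell^5\alpha^2)=O(\delta^2\ell^5\omega^2)\,b<b.$$
By (T1), $n((1+3\eta)t)<2b$ in that event. Its expectation is then at most $2b+1$, contradicting (14).

Hence $\mathbb P(\mathcal Z)<1/2$. Moreover, $\mathbb P(n(t)>40b)\le1/4$ and $\mathbb P(\|\gamma\|_\infty>2\sqrt\ell)\le1/N$. Choose $\gamma$ outside these three events. Then $z=\gamma/t$ is a screen with margin $\eta$, and $\|z\|_\infty\le2\sqrt\ell/s=144\alpha\ell^{3/2}$. ∎

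## Appendix D: Proof of Proposition IV.4

Put $\beta=10^6\omega$ and $\theta=7\beta/\eta$. Let $U$ be a set of exactly $K$ indices containing $\operatorname{supp}z\cup\{j:|(Gz)_j|>1\}$. It will be the first selected support.

For any vector $w$, let $\hat w$ be the least squares fit of $\Phi w$ on $U$, and define
$$Ww=\hat w+\Phi^\top\Phi(w-\hat w)=w-D(\hat w-w).$$
The map $W$ is linear, depends on $w$ only through $\Phi w$, and fixes vectors supported on $U$. By (3) and (T1), $\|(W-I)w\|_\infty\le2\delta\|w\|$ for every $K$-sparse $w$. Hence every row $r$ of $W-I$ has $\|r\|_{(K)}\le2\delta$. The same holds for the rows of $D$.

*Step 1: the medium coefficients.* Apply (T3) on the complement of $U$ with the numbers $20$ and $10$. Call their locations $j'$ and $j$. Subtract $v_{\{j,j'\}}$ from both $v$ and $g$. We then have
$$\Phi v=\Phi g,\qquad \|v\|\le\tfrac1{10},\qquad \|v\|_1\le46\sqrt M.$$
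The vector $v$ vanishes on $U\cup\{j,j'\}$, and $|g_{j'}|$ and $|g_j|$ are within $1/10$ of $20$ and $10$.

Include each index $a$ in a random set $B$ independently with probability $p_a=|v_a|/\beta$. Put $x_a=\beta\operatorname{sgn}(v_a)$ on $B$. Then $\mathbb Ex_B=v$ and $\mathbb E|B|\le b/4$.

Since $p_a\le1$ and $\sum p_a\le K$, each row $r$ of $D$ or $W-I$ satisfies $\sum p_ar_a^2\le\|r\|_{(K)}^2\le4\delta^2$. By (T2) and Markov's inequality, some outcome has $|B|\le b/2$ and
$$\max\{\|D(x_B-v)\|_\infty,\ \|(W-I)(x_B-v)\|_\infty\}\le12\beta\delta\ell\le\tfrac1{10}.$$
Fix this outcome. Because $Dv=Gg-v$ and $(W-I)v=Wg-v$, we obtain
$$\|Gx_B\|_\infty\le\beta+22,\qquad \|Wx_B-x_B-g\|_\infty\le\tfrac12. \tag{15}$$

*Step 2: the small coefficients.* Choose a set $F\subseteq U\setminus\operatorname{supp}z$ of $|B|+2\le b$ indices on which $|Gz|\ge1+\eta$. Put
$$A=U\setminus F,\qquad S=A\cup B\cup\{j'\},\qquad c_a=\phi_j^\top P_S^\perp\phi_a.$$
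Then $|S|=K-1$, and $c_a=0$ on $S$. A Schur complement of a symmetric matrix with spectrum in $[1-\delta,1+\delta]$ has its spectrum in the same interval. Hence $c_j\ge1-\delta$, and $|c_a|\le\delta$ for $a\ne j$.

The identity $\Phi v=\Phi g$ gives $\sum_av_ac_a=g_jc_j$. Therefore
$$\sum_{a\in\operatorname{supp}v\setminus B}|c_a|\ge1.$$
If the nonzero terms of this sum, sorted by size, dropped by a factor greater than $2$ at every step, the sum would be at most $2\delta$. So there are distinct $i,i'\in\operatorname{supp}v\setminus B$ with $1\le|c_i/c_{i'}|\le2$. Set $x_i=1$ and $x_{i'}=-c_i/c_{i'}$. Then
$$c_ix_i+c_{i'}x_{i'}=0. \tag{16}$$

*Step 3: the large coefficients.* For each $a\in A$ we want a correction $\xi_a$ with
$$|\theta z_a+\xi_a|\ge\theta,\qquad |\theta(Gz)_a+\xi_a|\ge2\theta.$$
These conditions exclude two intervals of total length $6\theta$. So each of $(0,7\theta]$ and $[-7\theta,0)$ contains an admissible value. Choose between the two values at random so that $\mathbb E\xi_a=0$, independently over $a\in A$, and put $\xi=0$ elsewhere. By (T2) and $\theta\le140\beta\ell$, some outcome has
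$$\|D\xi\|_\infty\le42\,\theta\delta\ell\le\beta. \tag{17}$$
Set $x_A=\theta z+\xi$, recalling that $\operatorname{supp}z\subseteq A$.

The signal $x=x_A+x_B+x_{\{i,i'\}}$ has $|A|+|B|+2=K$ nonzero entries. It satisfies $x_{\min}=1$ and $x_{\max}\le\theta(\|z\|_\infty+7)$, which is the claimed dynamic range.

*Step 4: the two iterations.* By (15) and (17), the vector $u^1=Gx$ satisfies
$$\|u^1-(\theta Gz+\xi)\|_\infty\le2\beta+25\le3\beta.$$
The entries of $\theta Gz+\xi$ have magnitude at least $(1+\eta)\theta=\theta+7\beta$ on $U$, and at most $\theta$ elsewhere. Hence $L_K(u^1)=U$, and (2) gives $\Delta E_1>1$.

It follows that $u^2=Wx$. Since $Wx_A=x_A$, (15) yields
$$\|u^2-x-g\|_\infty\le\tfrac12+2\sqrt5\,\delta\le1.$$
Thus $|u^2|$ exceeds $18$ on $S$, lies between $8$ and $12$ at $j$, and is at most $3$ elsewhere. So $L_{K-1}(u^2)=S$ and $L_K(u^2)=S\cup\{j\}$. By (16), $\phi_j^\top P_S^\perp y=0$, and (2) gives $\Delta E_2=0$. Therefore $x$ is a trap. ∎
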